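# Sketched and truncated Arnoldi methods: Lower bounds for nearly symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the Arnoldi orthogonalization to $k$ vectors, with or without sketching, is meant to reduce the cost of $d$ steps from order $d^2$ to order $kd$ vector operations. We show that most of this saving can be lost, even for nearly symmetric matrices. Let $k\ge2$ and $C\le\nu\le cL/k^2$, where $c,C$ denote absolute constants. We construct a vector $b$ and a matrix $A$ that lies within distance $\nu$ of a symmetric matrix, has its spectrum in $[0,L]$, and has eigenvector condition number below $1.2$. The full Arnoldi method approximates $\exp(-A)b$ to fixed relative accuracy in $O(\sqrt{L(\nu+\log L)})$ steps, whereas the truncated method has relative error above $1/2$ during the first $cL/k$ steps. Sketching can remove this delay only at the price of cancellation. If a combination of the first $d\le L^2$ truncated basis vectors approximates $\exp(-A)b$ or $(I+A)^{-1}b$ to relative error $1/2$, then the norm of its coefficient vector is at least $c\exp(c\min\{\nu/\log L,\,L/(kd)\})$ times that of the solution. The results are worst-case statements about the basis generated in exact arithmetic.

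## 1 Introduction

For a symmetric matrix with spectrum in $[0,L]$, the Lanczos method approximates $\exp(-A)b$ in roughly $\sqrt L$ steps of a three-term recurrence [12]. The Arnoldi method retains this step count under a small nonsymmetric perturbation, but its orthogonalization then takes roughly $L$ vector operations. A common remedy is to orthogonalize each new vector against its $k$ predecessors only [2]. The resulting basis is used directly in exponential integrators [3, 4, 5]. It is also the usual input of sketched Krylov methods, which extract a better approximation from it with the help of a random embedding [6, 7, 8].

Palitta, Schweitzer and Simoncini [1] showed that the full, truncated and sketched approximations are related by rank-one modifications of a Hessenberg matrix. In their convection-diffusion experiment, truncation causes a moderate delay. Sketching with basis whitening removes that delay, although the basis becomes numerically singular. They argue that outlying Ritz values contribute little to the error, and that the triangular solve in the whitening step is accurate. Their findings raise two questions. How long can the delay be, as a function of $k$? And can a better extraction always remove it in a stable way?

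Earlier work gives upper bounds in terms of quantities generated by the iteration. The estimates of Koskela [3] involve the norm or the field of values of the truncated Hessenberg matrix. Simoncini and Szyld [9] relate the delay for linear systems to the quality of the basis. Burke, Carson and Ma [10] bound the backward error of sketched GMRES in terms of the coefficient vector, which can be small even if the basis is ill conditioned. Grigori, Kressner, Shao and Simunec [11] recover the full Arnoldi approximation from a randomized basis, but leave truncated bases aside because of their conditioning. We are not aware of lower bounds relating the truncation length, the number of steps and the size of the coefficients.

We prove such bounds. For each $k$ up to a small multiple of $\sqrt L$, we exhibit a matrix at bounded distance from a symmetric one on which the truncated method needs at least $cL/k$ steps (Theorem 5.2). Its orthogonalization cost is then at least of order $L$, which is the cost of the full method up to a logarithm.

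Our main result, Theorem 6.1, applies to *every* way of extracting an approximation from the truncated basis. If cancellation by a factor $e^B$ is tolerated, and $k^2B\log L\le cL$, then there is a matrix within distance $O(B\log L)$ of a symmetric one for which
$$k\,d\,B\ \ge\ cL$$
is necessary to reach relative error $1/2$ (Corollary 6.2). This covers sketched FOM and sketched GMRES, for any sketching matrix and any form of whitening.

As in the inverse constructions of Greenbaum, Pták and Strakoš [13], we prescribe the recurrence first and find the matrix afterwards. Describing a perturbed three-term recurrence through a Jacobi matrix with enlarged spectrum goes back to Greenbaum [14]. The new step is to delete the outlying part of that spectrum and then restore exact orthonormality of any $k+1$ consecutive vectors, by a change of inner product that almost commutes with the Jacobi matrix.

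The paper is organized as follows. Section 2 collects background material. Section 3 introduces the Jacobi matrix, and section 4 realizes it as a truncated Arnoldi relation. The truncated approximation is analyzed in section 5, and general extractions in section 6. Section 7 contains our conclusions. Two technical proofs are given in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $F(M)$ is the field of values of $M$, and $[X,Y]=XY-YX$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. Exact arithmetic is assumed.

## 2 Background material

### 2.1 The full, truncated and sketched approximations

Let $A\in\mathbb R^{n\times n}$ and $\|b\|=1$. The Arnoldi process with truncation length $k\ge2$ sets $u_1=b$ and
$$h_{j+1,j}u_{j+1}=Au_j-\sum_{i=\max\{1,j-k+1\}}^{j}h_{ij}u_i,\qquad h_{ij}=u_i^TAu_j,$$
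where $h_{j+1,j}>0$ normalizes $u_{j+1}$. Any $k+1$ consecutive vectors are orthonormal. With $U_d=[u_1,\dots,u_d]$ and the banded Hessenberg matrix $H_d=(h_{ij})$, the truncated approximation to $f(A)b$ is
$$f_d^{\rm tr}=U_df(H_d)e_1 .$$
It equals $p(A)b$, where $p$ has degree less than $d$ and interpolates $f$ at the eigenvalues of $H_d$.

The Crouzeix–Palencia theorem [15] states that $\|g(M)\|\le(1+\sqrt2)\max_{F(M)}|g|$ for $g$ analytic near $F(M)$. For entire $f$ it gives
$$\|f(A)b-f_d^{\rm tr}\|\le(1+\sqrt2)(1+\|U_d\|)\min_{\deg p<d}\ \max_{F(A)\cup F(H_d)}|f-p|. \tag{2.1}$$
Without truncation one obtains the full approximation $f_d^{\rm fom}$, for which $\|U_d\|=1$ and $F(H_d)\subseteq F(A)$.

Sketched methods compute a QR decomposition $SU_d=Q_dT_d$ for a sketching matrix $S$, solve a small problem with solution $\widehat y$, and return $U_d(T_d^{-1}\widehat y)$; see [1]. We only use that the output has the form $U_dv$. Its relative error is denoted by
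$${\rm err}(v)=\frac{\|f(A)b-U_dv\|}{\|f(A)b\|}.$$

### 2.2 Two estimates for polynomials

If $\deg p<d$, $R>0$ and $x\in\mathbb R$, then
$$|p(x)|\le \frac d{\sqrt R}\,\|p\|_{L^2(0,R)}\exp\Big(2d\sqrt{{\rm dist}(x,[0,R])/R}\Big). \tag{2.2}$$
To see this, expand $p$ in Legendre polynomials and apply the Cauchy–Schwarz inequality. Then use $\sum_{i<d}(2i+1)=d^2$, $|P_i|\le1$ on $[-1,1]$, and $|P_i(\pm\cosh a)|\le e^{ia}$.

The second estimate is of the type used in [12]. For $\varrho\ge0$,
$$\min_{\deg p<d}\ \max_{{\rm dist}(z,[0,L])\le\varrho}|e^{-z}-p(z)|\lesssim\Big(1+\frac Ld\Big)\exp\Big(C\varrho-c\min\Big\{d,\frac{d^2}L\Big\}\Big). \tag{2.3}$$
Indeed, these $z$ lie inside the ellipse $t\mapsto\frac L2(1+\cosh(a+it))$ with $\cosh a=1+2\varrho/L$. On the ellipse with parameter $a+\delta$, where $0<\delta\le1$, we have $|e^{-z}|\le e^{C(\varrho+L\delta^2)}$. The tail of the Chebyshev series is therefore at most $2e^{C(\varrho+L\delta^2)-d\delta}/(1-e^{-\delta})$. Take $\delta=\min\{1,d/(2CL)\}$.

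## 3 A Jacobi matrix with outlying spectrum

We start from a tridiagonal matrix whose diagonal decreases slowly, so that its leading blocks acquire more and more negative eigenvalues. Let $K$ be a large absolute constant, fixed in the Appendix, and let $\eta,\theta>0$ satisfy
$$K\eta\le\theta^2,\qquad k\theta\le1. \tag{3.1}$$
Put $j_0=\lceil\eta^{-1/2}\rceil$ and
$$V_j=K\eta+\theta^2\sin^2\Big(\min\Big\{\frac{\eta\,(j-j_0)_+}{\theta},\frac\pi2\Big\}\Big),\qquad j\in\mathbb Z .$$
On real square summable sequences $(x_j)_{j\ge1}$, define
$$(Jx)_j=(2-V_j)x_j-x_{j-1}-x_{j+1},\qquad x_0=0 .$$

The spectrum of $J$ lies in $[-2\theta^2,4]$. Let $\mu$ be its spectral measure for $e_1$. The polynomials given by
$$\varphi_0=0,\qquad\varphi_1=1,\qquad\varphi_{j+1}(z)=(2-V_j-z)\varphi_j(z)-\varphi_{j-1}(z)$$
satisfy $e_j=\varphi_j(J)e_1$ for $j\ge1$. The map $e_j\mapsto\varphi_j$ identifies the sequence space with $L^2(\mu)$, and $J$ with multiplication by $x$ [16].

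Let $\Pi$ be the spectral projector of $J$ for $(-\infty,0)$. Entries of a semi-infinite matrix that have an index $0$ are defined to be zero.

**Proposition 3.1.** *Assume (3.1).*

1. *$|\Pi_{i+1,j+1}-\Pi_{ij}|\lesssim\eta$ for all $i,j\ge0$ with $|i-j|\le k$.*
2. *$\mu(\{0\})=0$, and on $(0,1)$ the measure $\mu$ has a density $\asymp\sqrt{\eta+x}$.*
3. *For $z\in\mathbb C$ and $t=\eta^{-1}\log(1/\eta)+d/\theta$,*
$$\sum_{j=1}^d|\varphi_j(z)|^2\lesssim\eta^{-1/2}\,t\,e^{Ct|z|}.$$

The proof is in the Appendix. The first assertion says that, although the spectrum is cut sharply at zero, the entries of $\Pi$ vary along the diagonals no faster than the maximal slope of $\sqrt{V_j}$.

## 4 A prescribed truncated Arnoldi relation

The vectors $(I-\Pi)e_j$ obey the recurrence of $J$ and lie in a subspace on which $J$ is positive semidefinite. Their Gram matrix is $I-\Pi$, so they are not locally orthonormal. The next lemma, also proved in the Appendix, repairs this.

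**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If (3.1) holds and $k\theta\le c_0$, then there is a real symmetric operator $Y$ with*
$$Y\Pi=0,\qquad Y_{ij}=\Pi_{ij}\ \text{ for }|i-j|\le k,\qquad\|Y\|\le\tfrac1{10},\qquad\|[Y,J]\|\lesssim\eta .$$

**Theorem 4.2.** *Let $k\ge2$ and*
$$C\le\nu\le cL/k^2, \tag{4.1}$$
*and put $\Lambda=L/4$. There are $\eta\asymp\nu/L$ and $\theta=c_0/k$ satisfying (3.1) such that, for every sufficiently large $n$, some $A\in\mathbb R^{n\times n}$ and some unit vector $b$ have the following properties.*

1. *$A=X^{1/2}\widehat AX^{-1/2}$, where $\widehat A$ and $X$ are symmetric, the spectrum of $\widehat A$ lies in $[0,L]$, and $\|X-I\|\le\frac1{10}$.*
2. *$\|A-\widehat A\|\le\nu$.*
3. *For $d\le L^2$, all truncation lengths between $2$ and $k$ produce the same $U_d$ and $H_d$. The matrix $H_d$ is symmetric tridiagonal, with diagonal entries $\Lambda(2-V_j)$ and off-diagonal entries $\Lambda$. Moreover, $\|U_d\|\le1.05$.*

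*Proof.* Set $\eta=\nu/(C_1L)$, where the absolute constant $C_1$ is specified below. Then (4.1) implies (3.1). Let $\mu_+$ be the restriction of $\mu$ to $[0,4]$, and identify the range of $I-\Pi$ with $L^2(\mu_+)$. The operator $Y$ acts on this space, and
$$\langle\varphi_i,(I+Y)\varphi_j\rangle_{\mu_+}=\delta_{ij}-\Pi_{ij}+Y_{ij}=\delta_{ij}\qquad\text{for }|i-j|\le k. \tag{4.2}$$

We now pass to finite dimension. Use the orthonormal polynomials of $\mu_+$ as coordinates. Multiplication by $x$ becomes a tridiagonal matrix $J_+$ with spectrum in $[0,4]$. Let $\Omega$ be a finitely supported diagonal matrix whose first $\lfloor L^2\rfloor+1$ entries equal $1$ and whose later entries decrease to $0$ in steps of at most $\eta$. Then $\|[\Omega,J_+]\|\lesssim\eta$, and so $\|[\Omega Y\Omega,J_+]\|\lesssim\eta$.

For $n$ beyond the support of $\Omega$, let $X$ and $\widehat A$ be the leading $n\times n$ blocks of $I+\Omega Y\Omega$ and $\Lambda J_+$. Then $\|[X,\widehat A]\|\lesssim L\eta$. The binomial series gives $\|[X^{1/2},\widehat A]\|\le\|[X,\widehat A]\|$. Hence $A=X^{1/2}\widehat AX^{-1/2}$ satisfies $\|A-\widehat A\|\le C_1L\eta$ for an absolute constant $C_1$, which is the one we use to define $\eta$.

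Put $u_j=(-1)^{j-1}X^{1/2}\varphi_j$ for $j\le L^2+1$, and $b=u_1$. The matrix $\Omega$ fixes these polynomials, so by (4.2) any $k+1$ consecutive $u_j$ are orthonormal. With $u_0=0$,
$$Au_j=\Lambda\big(u_{j-1}+(2-V_j)u_j+u_{j+1}\big),\qquad j\le L^2 .$$
Orthogonalizing $Au_j$ against between $2$ and $k$ of the most recent vectors therefore leaves exactly $\Lambda u_{j+1}$. Finally, $\|U_d\|\le\|X^{1/2}\|$, because the $\varphi_j$ are orthonormal for $\mu\ge\mu_+$. ∎

For these matrices, the additional inner products computed with a truncation length greater than two all vanish. The eigenvector matrix can be chosen with condition number at most $\sqrt{11/9}<1.11$.

## 5 Error analysis of the truncated approximation

From now on, $A$ and $b$ are those constructed in Theorem 4.2, with $n$ sufficiently large, and $d\le L^2$. The constant $C$ in (4.1) is taken large enough for the arguments below. In particular, $\Lambda\eta\ge1$ and $L$ is large.

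For $v\in\mathbb R^d$ we have $U_dv=p_v(A)b$, where
$$p_v(x)=\sum_{j=1}^d(-1)^{j-1}v_j\,\varphi_j(x/\Lambda). \tag{5.1}$$
We first translate the accuracy of $U_dv$ into properties of $p_v$.

**Lemma 5.1.** *Let $f(x)=e^{-x}$ or $f(x)=(1+x)^{-1}$, and put $w=\sqrt\eta/\Lambda$. Then*
$$\|f(A)b\|^2\asymp w,\qquad\|p_v\|_{L^2(0,\Lambda)}\lesssim1+{\rm err}(v). \tag{5.2}$$
*There are absolute constants $x_0\ge1$ and $c_1\in(0,1]$ such that ${\rm err}(v)\le1/2$ implies*
$$\max_{[0,x_0]}|p_v|\gtrsim1\qquad\text{and}\qquad d\ge c_1\sqrt L . \tag{5.3}$$

*Proof.* Let $m$ be the image of $\mu_+$ under $x\mapsto\Lambda x$, and let $\|\cdot\|_m$ be the norm of $L^2(m)$. By Proposition 3.1(2) and $\Lambda\eta\ge1$, the density of $m$ on $(0,\Lambda)$ lies between $cw$ and $Cw\sqrt{1+x}$. The contribution of $[\Lambda,L]$ to $\|f\|_m^2$ is at most $\Lambda^{-2}\le w/\sqrt\Lambda$. Therefore
$$\|f\|_m^2\asymp w,\qquad\int_{x>x_0}f^2\,dm\lesssim \frac w{\sqrt{x_0}}\quad(1\le x_0\le\Lambda). \tag{5.4}$$

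The identity $q(\widehat A)\varphi_1=q(\Lambda\,\cdot)$ holds for polynomials of degree less than $n$. By the Weierstrass theorem, $f(\widehat A)\varphi_1\to f(\Lambda\,\cdot)$ in $L^2(\mu_+)$ as $n\to\infty$. Choose $n$ so that the difference has norm at most $\|f\|_m/100$ for both functions. Since $\|X-I\|\le\frac1{10}$, we obtain $\|f(A)b\|\asymp\|f\|_m$ and
$$\|f-p_v\|_m\le\big(1.12\,{\rm err}(v)+0.01\big)\|f\|_m .$$
Together with the lower bound for the density, this proves (5.2).

If ${\rm err}(v)\le1/2$, then $\int p_vf\,dm\ge0.4\|f\|_m^2$ and $\|p_v\|_m\le1.6\|f\|_m$. By (5.4), we can fix $x_0$ so that $\int_{x>x_0}f^2\,dm\le\|f\|_m^2/64$. Then
$$\int_0^{x_0}|p_v|f\,dm\ge0.2\|f\|_m^2 .$$
As $m([0,x_0])\lesssim w$, the first part of (5.3) follows. The second follows from the first, (5.2) and (2.2) with $R=\Lambda$. ∎

**Theorem 5.2.** *Assume (4.1), let $A,b$ be as above, and let $f(x)=e^{-x}$, $d\le L^2$ and $e^{-L}\le\varepsilon<1$.*

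1. *The relative error of $f_d^{\rm fom}$ is at most $\varepsilon$ for $d\ge C\sqrt{L(\nu+\log(L/\varepsilon))}$.*
2. *The relative error of $f_d^{\rm tr}$ exceeds $1/2$ for every $d\le cL/k$. For $\sqrt L\le d\le cL/k$ it is at least*
$$\exp\Big(c\min\Big\{\frac{\nu^2d^2}{L},\frac L{k^2}\Big\}\Big).$$
3. *The relative error of $f_d^{\rm tr}$ is at most $\varepsilon$ for $d\ge C\big(L/k+\sqrt{L\log(L/\varepsilon)}\big)$.*

*Proof.* The set $F(A)$ lies within distance $\nu$ of $[0,L]$, the truncated matrix satisfies $F(H_d)\subseteq[-L/k^2,L]$, and $\|f(A)b\|\gtrsim L^{-3/4}$. Parts 1 and 3 thus follow from (2.1) and (2.3).

For part 2, the case $d<c_1\sqrt L$ is covered by Lemma 5.1. Let $c_1\sqrt L\le d\le cL/k$. Since $j_0\lesssim\sqrt{L/\nu}$ and $\nu$ is large, we have $d\ge4j_0$. Test the leading $d\times d$ block of $J$ with a discrete sine arch supported on the indices in $(d/2,d]$. Its Rayleigh quotient is at most
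$$4\pi^2/d^2-K\eta-c\min\{\eta d,\theta\}^2\le-c\min\{\eta d,\theta\}^2 .$$
Up to a change of signs, $H_d$ is $\Lambda$ times this block. It therefore has an eigenvalue $-r$ with
$$r\gtrsim\min\{\nu^2d^2/L,\ L/k^2\}.$$
If $\nu$ is large and $kd/L$ is small, then $r\ge64d^2/\Lambda$.

Let $v=f(H_d)e_1$. Interpolation gives $p_v(-r)=e^r$, so (2.2) and (5.2) yield
$$e^r\lesssim(1+{\rm err}(v))\frac d{\sqrt\Lambda}\,e^{2d\sqrt{r/\Lambda}}\lesssim(1+{\rm err}(v))\,e^{r/2}.$$
Finally, $r\gtrsim\nu$ by (4.1) and $d\ge c_1\sqrt L$. For large $\nu$ we conclude that ${\rm err}(v)\ge e^{r/4}$. ∎

With $\nu$ equal to an absolute constant and $k\le c\sqrt{L/\log L}$, the truncated method needs $\Theta(L/k)$ steps on this example to reach relative error $1/2$. Before that, its relative error rises to at least $\exp(cL/k^2)$. The cause is a single interpolation condition at an outlying Ritz value. Thus the mechanism described in [1, Section 6], by which such values become harmless as $d$ grows, can take a long time to act for the truncated approximation.

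The next result holds for arbitrary matrices. It shows that the scale $L/k^2$ of our outliers is the largest possible as long as $A$ and $H_d$ are close enough to symmetric.

**Proposition 5.3.** *Let $\|A-\widehat A\|\le\nu\le L$, where $\widehat A$ is any symmetric matrix with spectrum in $[0,L]$. Let $H_d$ be generated with truncation length $k$. Write $H_d=M+N$, with $M$ symmetric tridiagonal and $N$ strictly upper triangular. Then $F(H_d)$ lies within distance*
$$\varrho=20L/k^2+3\|N\|+(1+2\lceil\log_2k\rceil)\nu$$
*of $[0,L]$.*

*Proof.* Let a subscript $\mathcal I$ denote restriction to at most $k$ consecutive indices. For $i\le j$ in $\mathcal I$ we have $h_{ij}=u_i^TAu_j$. Hence
$$U_{\mathcal I}^T\widehat AU_{\mathcal I}=M_{\mathcal I}+N_{\mathcal I}+N_{\mathcal I}^T-E,$$
where $E$ is symmetric and shares its upper triangle with $U_{\mathcal I}^T(A-\widehat A)U_{\mathcal I}$. Repeated bisection writes a strict upper triangle as a sum of $\lceil\log_2k\rceil$ matrices, each consisting of submatrices in disjoint rows and columns. Thus $\|E\|\le(1+2\lceil\log_2k\rceil)\nu$. The spectrum of $M_{\mathcal I}$ lies within distance $2\|N\|+\|E\|$ of $[0,L]$.

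We now use the standard localization by a partition of unity. Let $g_i=\sqrt{2/(k+1)}\sin(\pi i/(k+1))$ for $1\le i\le k$, and $g_i=0$ otherwise. For $x\in\mathbb R^d$ and $a\in\mathbb Z$, put $x^{(a)}_i=g_{i-a}x_i$. Then $\sum_a\|x^{(a)}\|^2=\|x\|^2$. The sum $\sum_a(x^{(a)})^TMx^{(a)}$ is $x^TMx$ with its off-diagonal terms multiplied by $\cos(\pi/(k+1))$. The off-diagonal part of $M$ has norm at most $2\|A\|\le4L$, so the two expressions differ by at most $20L\|x\|^2/k^2$. Passing from $M$ to $H_d$ costs another $\|N\|$. ∎

By (2.1) and (2.3), whenever $\|N\|+\nu\log k\lesssim L/k^2$ at step $d$, the error for the exponential is at most $\exp(CL/k^2-c\min\{d,d^2/L\})$ times a polynomial in $d$ and $L$. We do not know whether this holds for all nearly symmetric $A$ without a hypothesis on $N$.

## 6 Limits to the robust computation of sketched approximations

In exact arithmetic, a sketched approximation depends on the Krylov subspace but not on its basis, so Theorem 5.2(2) does not apply to it. The basis matters when $U_dv$ is formed. Since the columns of $U_d$ have unit norm, independent mean-zero relative errors of standard deviation $\mathtt u$ in the entries of $v$ change $U_dv$ by $\mathtt u\|v\|$ in root mean square. The ratio $\|v\|/\|f(A)b\|$ therefore measures the accuracy lost to cancellation, however well $v$ has been computed.

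**Theorem 6.1.** *Assume (4.1), and let $A,b$ be the example of sections 4 and 5. Let $f(x)=e^{-x}$ or $f(x)=(1+x)^{-1}$, and let $d\le L^2$. Every $v\in\mathbb R^d$ with ${\rm err}(v)\le1/2$ satisfies*
$$\frac{\|v\|}{\|f(A)b\|}\ \ge\ c\exp\Big(c\min\Big\{\frac{\nu}{\log L},\ \frac{L}{kd}\Big\}\Big).$$

*Proof.* Put
$$B=\max\Big\{1,\log\frac{\|v\|}{\|f(A)b\|}\Big\},\qquad\tau=\frac{\log L}\nu+\frac{kd}L .$$
Since $1.05\|v\|\ge\|U_dv\|\ge\|f(A)b\|/2$, it suffices to prove $B\tau\gtrsim1$.

The quantity $t$ in Proposition 3.1(3) satisfies $t\lesssim\Lambda\tau$. Apply the Cauchy–Schwarz inequality to (5.1) and use $\|f(A)b\|^2\asymp w$. This gives, for every complex $x$,
$$|p_v(x)|\lesssim\|v\|\sqrt{\tau/w}\;e^{C\tau|x|}\lesssim\sqrt\tau\,e^{B+C\tau|x|}. \tag{6.1}$$

Suppose that $B\tau$ is smaller than a sufficiently small absolute constant, and set $R=B/\tau$. Then $R\ge1/\tau\ge x_0$. By (5.3) we have $\tau\ge c_1/\sqrt L$, so also $R=B\tau/\tau^2\le\Lambda$.

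On the circle $|x|=2R$, (6.1) gives $|p_v|\le\sqrt\tau\,e^{CB}$. By Cauchy's estimates, a Taylor polynomial $q$ of $p_v$ of degree $O(B)$ satisfies
$$\max_{[0,R]}|p_v-q|\le\sqrt\tau\,e^{-B}.$$
Hence (5.2) yields
$$\|q\|_{L^2(0,R)}\lesssim1+\sqrt{R\tau}\,e^{-B}\lesssim1 .$$
Applying (2.2) to $q$, we find
$$\max_{[0,R]}|p_v|\lesssim\frac B{\sqrt R}+\sqrt\tau\lesssim\sqrt{B\tau}.$$
For small $B\tau$ this contradicts (5.3). ∎

**Corollary 6.2.** *Let $L\ge3$, $B\ge1$ and $k\ge2$ satisfy $k^2B\log L\le cL$. There are a unit vector $b$ and a matrix $A$, with spectrum in $[0,L]$, eigenvector condition number below $1.2$ and distance at most $CB\log L$ from a symmetric matrix, for which the following holds. Let $f(x)=e^{-x}$ or $f(x)=(1+x)^{-1}$, and let $U_d$ be the basis with truncation length $k$. If*
$${\rm err}(v)\le1/2\qquad\text{and}\qquad\|v\|\le e^B\|f(A)b\|,$$
*then*
$$k\,d\,B\ge cL .$$
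*In contrast, relative error $1/L$ is reached by the full Arnoldi approximation to $\exp(-A)b$ with $d^2\le CLB\log L$, and by GMRES for $(I+A)x=b$ with $d^2\le CL\log^2L$.*

*Proof.* The case $d>L^2$ is trivial. Otherwise Theorem 6.1 gives $\min\{\nu/\log L,\,L/(kd)\}\le C_2B$ for an absolute constant $C_2$. Choose $\nu=CB\log L$ with $C>C_2$ large enough for (4.1). Then the second term must attain the minimum.

The bound for the full Arnoldi method is Theorem 5.2(1). The bound for GMRES follows from the Chebyshev estimate on $[1,L+1]$ for diagonalizable matrices [2], together with $\|f(A)b\|\gtrsim L^{-3/4}$. ∎

Table 6.1 summarizes the comparison for the exponential.

| Approximation | Steps | Orthogonalization cost in vector operations |
|---|---|---|
| full Arnoldi | $O(\sqrt{LB\log L})$ | $O(LB\log L)$ |
| truncated Arnoldi | $\Omega(L/k)$ | $\Omega(L)$ |
| any $U_dv$ with cancellation at most $e^B$ | $\Omega(L/(kB))$ | $\Omega(L/B)$ |

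*Table 6.1. Cost of reaching relative error $1/2$ on the example of Corollary 6.2.*

If $B$ is bounded by a power of $\log L$, then on this example truncation saves at most a polylogarithmic factor in orthogonalization. For fixed $k$, it nearly squares the number of matrix-vector products.

**Remark 6.3.** The forward error analysis in [1, Section 7] concerns the accuracy of $v=T_d^{-1}\widehat y$ relative to the size of $v$. Theorem 6.1 is consistent with that analysis, but shows that such accuracy need not carry over to $U_dv$. We have not modeled rounding errors in the recurrence that generates $U_d$.

**Remark 6.4.** The obstruction is specific to truncated orthogonalization. For our matrices, the Chebyshev expansion of $e^{-x}$ on $[0,L]$ reaches relative error $1/L$ in $O(\sqrt{L\log L})$ steps of a three-term recurrence, with bounded coefficients and no inner products.

## 7 Conclusions

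We have constructed nearly symmetric matrices with well-conditioned eigenvectors for which the truncated Arnoldi relation is known explicitly, for any truncation length up to a small multiple of $\sqrt L$. On these matrices the truncated approximation to the exponential is delayed by order $L/k$ steps. Under the assumptions of Corollary 6.2, no extraction from the same basis can avoid a comparable delay without large cancellation. The favorable behavior of sketched and truncated methods seen in practice therefore cannot be guaranteed from the spectral interval, the eigenvector conditioning and a polylogarithmic bound on the nonsymmetric part alone.

Our matrices are built for this purpose, and we have not tried to make them small or sparse. It remains open which additional structure, for instance that of discretized convection-diffusion operators, excludes the phenomenon.

## Appendix: Proofs

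### Proof of Proposition 3.1

We use the standard Weyl solutions of Jacobi operators [16] and a first-order Liouville–Green (WKB) correction. The sequence $V_j$ is nondecreasing, $\sqrt{V_j}$ is $\eta$-Lipschitz, and
$$V_j\asymp K\eta+\min\{\eta(j-j_0)_+,\theta\}^2,\qquad V_{j+1}-V_j\le3\eta\sqrt{V_j},\qquad|V_{j+1}-2V_j+V_{j-1}|\le2\eta^2. \tag{A.1}$$
By the *ramp* we mean the indices within distance $2$ of $[j_0,\,j_0+\pi\theta/(2\eta)]$. Until $K$ is fixed, implied constants are independent of $K$.

**Step 1: the Weyl solutions.** Let $z=x+\mathrm iy$ with $0\le x\le1$ and $0<y\le2$. Put $\kappa_j=|V_j+z|^{1/2}$. Then $\kappa_j$ is nondecreasing, $\kappa_j^2\asymp V_j+|z|$, and $\kappa_j^2\ge\max\{K\eta,y\}$.

Let $\zeta_j$ be the root of $\zeta+\zeta^{-1}=2-V_j-z$ in the unit disk. Explicitly,
$$\zeta_j=\exp\big(2\mathrm i\arcsin(\tfrac12\sqrt{V_j+z})\big).$$
The point $V_j+z$ lies in the rectangle $[0,\frac32]+\mathrm i[0,2]$. Hence
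$$|\zeta_j|\asymp1,\qquad{\rm Im}\,\zeta_j\asymp|1-\zeta_j|\asymp|1-\zeta_j^2|\asymp\kappa_j,\qquad1-|\zeta_j|^2=\frac{y|\zeta_j|^2}{{\rm Im}\,\zeta_j}\asymp\frac y{\kappa_j}.$$

Let $\psi$ and $\psi^-$ be the solutions of $\psi_{j-1}+\psi_{j+1}=(2-V_j-z)\psi_j$ on $\mathbb Z$ that decay at $+\infty$ and $-\infty$, respectively, with $\psi_0=1$. The ratios $r_j=\psi_{j+1}/\psi_j$ and $l_j=\psi^-_{j-1}/\psi^-_j$ are corner entries of half-line resolvents. For every $y>0$ they therefore have positive imaginary part and modulus at most $1/y$. In particular, $r_0=\int(s-z)^{-1}d\mu(s)$.

We claim that, if $K$ is large enough,
$${\rm Im}\,r_j\asymp\kappa_j,\qquad|r_j|\asymp1,\qquad|1-r_j|\lesssim\kappa_j, \tag{A.2}$$
and
$$|r_j-\zeta_j|+|l_j-\zeta_j|\lesssim\kappa_j\Big(\frac{\eta\sqrt{V_j}}{\kappa_j^3}+\frac{\eta^2}{y^2}\Big)\qquad\text{for }y\ge K\eta. \tag{A.3}$$

Set $\rho_j=(l_j-\zeta_j)/(1-\zeta_jl_j)$. The recurrence $l_{j+1}=(\zeta_j+\zeta_j^{-1}-l_j)^{-1}$ becomes
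$$\rho_{j+1}=\frac{\zeta_j^2\rho_j+a_j}{1+a_j\zeta_j^2\rho_j},\qquad a_j=\frac{\zeta_j-\zeta_{j+1}}{1-\zeta_j\zeta_{j+1}} .$$
Let $q_j=a_j/(1-\zeta_j^2)$. As a function of $V$, the root $\zeta$ has derivative $\zeta^2/(1-\zeta^2)=O(\kappa^{-1})$ and second derivative $O(\kappa^{-3})$. Thus $q_j$ equals $V_{j+1}-V_j$ times a function of $(V_j,V_{j+1})$ of size $O(\kappa_j^{-3})$, whose first derivatives are $O(\kappa_j^{-5})$. By (A.1),
$$|a_j|\lesssim\frac\eta{\kappa_j},\qquad|a_j|\lesssim|q_j|\lesssim\frac{\eta\sqrt{V_j}}{\kappa_j^3}\le\frac\eta{\kappa_j^2},\qquad|q_{j+1}-q_j|\lesssim\frac{\eta^2}{\kappa_j^3}.$$

Put $\xi_j=\rho_j-q_j$. As long as $|\xi_j|\le1$,
$$\xi_{j+1}=\zeta_j^2\xi_j+q_j-q_{j+1}+O\big(|a_j|\,|\rho_j|(|\rho_j|+|a_j|)\big),$$
and consequently
$$|\xi_{j+1}|\le\Big(1-\frac{cy}{\kappa_j}\Big)|\xi_j|+\frac{C\eta}{\kappa_j}\Big(\frac\eta{\kappa_j^2}+|\xi_j|^2\Big). \tag{A.4}$$
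The last term is absent off the ramp, and $\xi_j=0$ to the left of the ramp. The same argument applies to $r_j$ with the direction of the index reversed, starting from the right of the ramp.

If $y\ge K\eta$ and $K$ is large, induction in (A.4) using $\kappa_j^2\ge y$ gives $|\xi_j|\lesssim\eta^2/y^2$ in both directions. Since $l_j-\zeta_j=\rho_j(1-\zeta_j^2)/(1+\zeta_j\rho_j)$, and likewise for $r_j$, this proves (A.3).

For $r_j$ and arbitrary $y$, we use instead that $\kappa_i^2\asymp\kappa_0^2+\eta^2(i-j_0)^2$ on the ramp. The sum of $\eta^2/\kappa_i^3$ over the ramp indices $i\ge j$ is therefore $O(\eta/\kappa_j^2)$. Backward induction gives $|\xi_j|\le C'\eta/\kappa_j^2$ with an absolute $C'$. Indeed, under this hypothesis $|\xi_i|^2\le(C'^2/K)\,\eta/\kappa_i^2\le\eta/\kappa_i^2$ for large $K$. It follows that $|r_j-\zeta_j|\lesssim\kappa_j/K$, which proves (A.2). We now fix $K$.

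Let $\Phi_j={\rm Im}(\overline{\psi_j}\psi_{j+1})=|\psi_j|^2\,{\rm Im}\,r_j$. The difference equation gives $\Phi_{j-1}=\Phi_j(1+y/{\rm Im}\,r_j)$. By (A.2),
$$|\psi_j/\psi_i|^2\lesssim\frac{\kappa_i}{\kappa_j}\exp\big(-c(j-i)y/\kappa_j\big)\qquad(i\le j). \tag{A.5}$$

**Step 2: assertions 2 and 3.** Assertion 2 follows from ${\rm Im}\,r_0\asymp\kappa_0$ by Stieltjes inversion.

For assertion 3, let $z=\mathrm iy\to0$ along a sequence for which every $\psi_j$ converges. In the limit, $\kappa_j=\sqrt{V_j}$ and $\Phi_j=\Phi_0\asymp\kappa_0$. The numbers $s_{ij}={\rm Im}(\overline{\psi_i}\psi_j)/\Phi_0$ solve the equation for $z=0$ as functions of $j$. They satisfy $s_{ii}=0$, $s_{i,i+1}=1$ and, by (A.5), $|s_{ij}|\lesssim(V_iV_j)^{-1/4}$. For any complex $z$, variation of constants gives
$$\varphi_j(z)=s_{0j}-z\sum_{0<i<j}s_{ij}\varphi_i(z).$$
Put $t'=\sum_{i=1}^dV_i^{-1/2}$. The discrete Gronwall inequality, applied to $V_j^{1/4}|\varphi_j(z)|$, yields
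$$|\varphi_j(z)|^2\lesssim(V_0V_j)^{-1/2}e^{Ct'|z|}\qquad(j\le d).$$
By (A.1) we have $t'\lesssim t$, and summation over $j$ proves the assertion.

**Step 3: assertion 1 away from the boundary.** By symmetry, assume $i\le j\le i+k$. Suppose first that $j\ge j_0$. Since $k<j_0$, we have $i\ge1$. Also, $\eta(k+1)\le\sqrt{V_0}$, so the values of $V$ at the indices $i,\dots,j+1$ are comparable, as are those of $\kappa$. We write $V=V_j$ and $\kappa=\kappa_j$.

Zero is not an eigenvalue of $J$, so that, entrywise,
$$\Pi=\tfrac12I-\frac1\pi\int_0^\infty{\rm Re}\,(J-\mathrm iy)^{-1}dy .$$
Let $\Gamma$ be the resolvent at $z=\mathrm iy$ of the same difference operator on $\mathbb Z$. Then
$$\big((J-z)^{-1}\big)_{ij}=\Gamma_{ij}-\Gamma_{00}\psi_i\psi_j,\qquad\Gamma_{ii}=(2-V_i-z-r_i-l_i)^{-1}.$$
For $i\le j$, the entry $\Gamma_{ij}$ is a constant multiple of $\psi_i^-\psi_j$. It therefore suffices to show that the integrals over $y>0$ of $|\Delta_1|$ and $|\Delta_2|$ are $O(\eta)$, where
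$$\Delta_1=\Gamma_{i+1,j+1}-\Gamma_{ij}=\Gamma_{i+1,i+1}\frac{\psi_j}{\psi_{i+1}}(r_j-l_{i+1}),\qquad\Delta_2=\Gamma_{00}\psi_i\psi_j(r_ir_j-1).$$
For $y\le2$, taking imaginary parts gives $|\Gamma_{ii}|\le1/{\rm Im}\,r_i\lesssim1/\kappa_i$ at every index.

For $y\le K\eta$, write
$$r_j-l_{i+1}=(r_j-1)+(r_{i+1}-1)+V_{i+1}+z+1/\Gamma_{i+1,i+1}.$$
Then (A.2) and (A.5) give $|\Delta_1|\lesssim1$.

For $K\eta\le y\le2$, we have $|\zeta_j-\zeta_{i+1}|\lesssim(j-i+1)\eta\sqrt V/\kappa$. By (A.3) and (A.5),
$$|\Delta_1|\lesssim\frac{\eta^2}{y^2}+\frac{\eta\sqrt V}{\kappa^3}\Big(1+(j-i+1)\kappa\,e^{-c(j-i)y/\kappa}\Big).$$
The bracket is bounded. If $y\le V$, this follows from $\kappa\lesssim\theta\le1/k$. If $y\ge V$, it follows from $y/\kappa\asymp\kappa\lesssim1$. Moreover, $\int_0^\infty\sqrt V(V+y)^{-3/2}dy=2$.

For $y\ge2$, the resolvent identity for the sequences $(V_j)$ and $(V_{j+1})$ gives $|\Delta_1|\lesssim\eta/y^2$. The three ranges together give $\int_0^\infty|\Delta_1|\,dy\lesssim\eta$.

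Next, $j\ge j_0$ implies $\kappa\lesssim\eta j+\sqrt y$. For $y\le2$, (A.2) and (A.5) give
$$|\Delta_2|\lesssim e^{-cjy/\kappa}\lesssim e^{-cy/\eta}+e^{-cj\sqrt y}.$$
For $y\ge2$ we have $|\Delta_2|\le2y^{-1-j}$. Hence $\int_0^\infty|\Delta_2|\,dy\lesssim\eta+j^{-2}\lesssim\eta$.

**Step 4: assertion 1 near the boundary.** For $0\le i\le j\le j_0$ the recurrence has constant coefficients, and
$$\varphi_{i+1}(x)\varphi_{j+1}(x)-\varphi_i(x)\varphi_j(x)=\frac{\sin((i+j+1)\omega)}{\sin\omega},\qquad2\cos\omega=2-V_0-x .$$
For $x\le-V_0$ this expression is positive and increasing in $i+j$. For $-V_0<x<0$ its modulus is at most $2j_0+1$. Integrating over $x<0$ gives
$$|\Pi_{i+1,j+1}-\Pi_{ij}|\le|\Pi_{j_0+1,j_0+1}-\Pi_{j_0j_0}|+2(2j_0+1)\,\mu((-V_0,0)).$$
The first term is $O(\eta)$ by Step 3. So is the second, because $\mu((-V_0,0))\le2V_0\,{\rm Im}\,r_0(\mathrm iV_0)\lesssim\eta^{3/2}$. ∎

### Proof of Lemma 4.1

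Fix a smooth function $g:\mathbb R\to[0,1]$ that equals $1$ on $[-2,0]$ and is supported in $[-3,1]$. Put $\Psi=g(\theta^{-2}J)$, so that $\Pi\le\Psi$ and $(I-\Psi)\Pi=0$. We look for
$$Y=(I-\Psi)Z(I-\Psi),$$
where $Z$ is real symmetric and $Z_{ij}=0$ for $|i-j|>k$. Let $\mathcal B$ denote restriction to this band. The condition $\mathcal BY=\mathcal B\Pi$ reads
$$Z-\mathcal LZ=\mathcal B\Pi,\qquad\mathcal LZ=\mathcal B(\Psi Z+Z\Psi-\Psi Z\Psi). \tag{A.6}$$
We solve this equation in the Banach space of such matrices $Z$ with the norm
$$\|Z\|_*=\sup_{i,j\ge0}\max\big\{\theta^{-1}|Z_{ij}|,\ \eta^{-1}|Z_{i+1,j+1}-Z_{ij}|\big\}.$$

**Step 1: resolvent estimates.** By the Helffer–Sjöstrand formula [17, Section 2.2],
$$\Psi=\int(\theta^{-2}J-z)^{-1}d\sigma(z).$$
Here $\sigma$ is a compactly supported complex measure, depending only on $g$, with $\int|{\rm Im}\,z|^{-a}\,d|\sigma|<\infty$ for every $a>0$. In estimates for $R=(\theta^{-2}J-z)^{-1}$ we may therefore suppress fixed powers of $|{\rm Im}\,z|^{-1}$, and we do so.

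Let $D={\rm diag}(1,2,\dots)$. We claim that
$$\|Re_i\|\lesssim\theta^{1/2},\quad|R_{ij}|\lesssim\theta,\quad|R_{i1}|\lesssim\theta^2,\quad\|DRe_1\|\lesssim\theta^{1/2},\quad\|DRe_1\|_\infty\lesssim\theta. \tag{A.7}$$
Let $J_0$ be $J$ with $V=0$, and put $R_0=(\theta^{-2}J_0+I)^{-1}$. With $2\cosh\alpha=2+\theta^2$, so that $\alpha\asymp\theta$,
$$(R_0)_{ij}=\theta^2\,\frac{e^{-\alpha|i-j|}-e^{-\alpha(i+j)}}{2\sinh\alpha}.$$
Hence $R_0$ satisfies (A.7), and $\|R_0e_1\|\lesssim\theta^{3/2}$. The matrix $W={\rm diag}(1+z+V_j/\theta^2)$ has norm $O(1)$, and
$$R=R_0+RWR_0=R_0+R_0(W+WRW)R_0 .$$
This proves the first three bounds.

Next, $\|[J,D]x\|^2\le4\langle x,J_0x\rangle$ and $\|J_0R\|\lesssim\theta^2$, so $\|[J,D]R\|\lesssim\theta$. The identity $DR=RD+\theta^{-2}R[J,D]R$ gives
$$DRe_1=DR_0e_1+Rh,\qquad h=WDR_0e_1+\theta^{-2}[J,D]RWR_0e_1 .$$
Since $\|h\|\lesssim\theta^{1/2}$ and $R^T=R$, the last two bounds follow.

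Integration gives $|\Psi_{ij}|\lesssim\theta$ and $\|\Psi e_i\|\lesssim\theta^{1/2}$. As $0\le\Pi\le\Psi$, also $|\Pi_{ij}|\lesssim\theta$. Together with Proposition 3.1(1), this shows that $\|\mathcal B\Pi\|_*\lesssim1$.

**Step 2: $\mathcal L$ is a contraction.** Let $Pe_j=e_{j+1}$ and $\partial M=[M,P]$. Then $(\partial M)_{i+1,j}=M_{i+1,j+1}-M_{ij}$, and $\partial$ obeys the product rule. By (A.1), $\partial J$ equals $-e_1e_1^T$ plus an operator of norm $O(\eta\theta)$. Consequently,
$$\partial R=\theta^{-2}Re_1e_1^TR+RGR,\qquad\|G\|\lesssim\eta/\theta. \tag{A.8}$$

Let $\|Z\|_*\le1$. Summing along diagonals gives $|Z_{ij}|\le\eta\min\{i,j\}$. The absolute row sums, the absolute column sums and the operator norm are therefore $O(k\theta)$ for $Z$. They are $O(k\eta)$ for $\partial Z$, $D^{-1}Z$ and $ZD^{-1}$.

Let $R'$ be a second resolvent of the same kind. By (A.7), the entries of $RZ$, $ZR$ and $RZR'$ are $O(k\theta^2)$. Applying $\partial$ to these products and using (A.8) produces three kinds of terms. We estimate each kind for $M=I$ and for $M=R'$.

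- The entries of $R(\partial Z)M$ are $O(k\eta\theta)$, by the first two bounds in (A.7).
- The entries of $RGRZM$ are $O(k\eta\theta)$. For $M=I$, use that the entries of $RGR$ are $O(\eta)$. For $M=R'$, use $\|GRZ\|\lesssim k\eta$.
- The entries of $\theta^{-2}Re_1e_1^TRZM$ are $\theta^{-2}R_{i1}(DRe_1)^T(D^{-1}Z)Me_j=O(k\eta\theta)$, by the last three bounds in (A.7).

The terms with the factors in reverse order are bounded in the same way.

The differences with an index $0$ in the definition of $\|\cdot\|_*$ are entries of the first row or column. These are $O(k\eta\theta)$ as well, because $e_1^TRZM=(DRe_1)^T(D^{-1}Z)M$ and $\|Ze_1\|_1\lesssim k\eta$.

Integration against $\sigma$ gives $\|\mathcal LZ\|_*\lesssim k\theta$. If $c_0$ is small enough, (A.6) has a solution with $\|Z\|_*\lesssim1$, and
$$\|Y\|\le\|Z\|\le Ck\theta\le\tfrac1{10}.$$

**Step 3: the commutator.** The matrix $Q=[Z,J]$ is skew-symmetric and vanishes for $|i-j|>k+1$. Its outermost entries are
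$$Q_{i,i+k+1}=Z_{i+1,i+k+1}-Z_{i,i+k},$$
$$Q_{i,i+k}=Z_{i+1,i+k}-Z_{i,i+k-1}+(V_i-V_{i+k})Z_{i,i+k},$$
and both are $O(\eta)$. Let $\gamma<\infty$ be the supremum of the absolute row sums of $Q$, so that $\|Q\|\le\gamma$.

Both $\Psi$ and $\Pi$ commute with $J$. Hence
$$(I-\Psi)Q(I-\Psi)=[Y,J]=[Y-\Pi,J].$$
The right-hand side vanishes for $|i-j|\le k-1$, because $\mathcal B(Y-\Pi)=0$ and $J$ is tridiagonal. For these indices,
$$|Q_{ij}|=|(\Psi Q+Q\Psi-\Psi Q\Psi)_{ij}|\lesssim\theta\gamma .$$
Summing over a row gives $\gamma\lesssim\eta+k\theta\gamma$. For small $c_0$ we conclude that $\|[Y,J]\|\le\gamma\lesssim\eta$. ∎
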